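# On the Bias of Estimators of Symmetric Distributions under Multivariate Peakedness Order Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ and $G$ be distributions on $\mathbb R^d$, symmetric about the origin, with $F$ more peaked than $G$. For $d=1$, Rojo and Batún-Cutz (2009) gave estimators that obey the same order and have bias $O(N^{-1/2})$, where $N$ is the smaller sample size. We ask how small the bias of *any* ordered pair of estimators can be. For densities on the unit ball bounded by twice the uniform density, the minimax bias at a fixed Borel set has exact order $N^{-1/2}$ for $d\le2$, $N^{-1/2}(\log N)^{3/4}$ for $d=3$, and $N^{-2/(d+1)}$ for $d\ge4$. The minimax root mean squared error has the same order. If only symmetric convex sets are considered, the orders are unchanged for $d\ne3$, and the rate $N^{-1/2}$ remains unattainable for $d=3$. Without the density bound, the minimax bias does not tend to zero for any $d\ge2$.

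**Keywords and phrases:** Peakedness, Order restricted inference, Minimax bias, Convex sets, Empirical process.

## 1. Introduction

Birnbaum (1948) compared the spread of two distributions through the probabilities of intervals about their centers. Sherman (1955) extended the comparison to random vectors; see also Olkin and Tong (1988). Let $\mathcal A$ be the class of nonempty compact convex sets $A\subset\mathbb R^d$ with $A=-A$. Then $F$ is *more peaked* than $G$, written $F\ge_pG$, if
$$F(A)\ge G(A)\qquad\text{for all }A\in\mathcal A. \tag{1.1}$$

Sib-pair studies provide an example. The difference between the phenotypes of two siblings should be more concentrated when they share more alleles at a linked locus. When several traits are recorded, this difference is a vector. If it is centered normal and sharing alleles reduces its covariance matrix, then (1.1) follows from Anderson (1955).

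For $d=1$, estimators satisfying (1.1) were studied by El Barmi and Mukerjee (2009, 2012) and by Rojo and Batún-Cutz (2009). The last authors compared the bias functions of four estimators. The least biased one symmetrizes the two empirical distributions and pools them wherever they violate the order. With samples of sizes $n$ and $m$, its bias and root mean squared error are $O(N^{-1/2})$, where $N=\min(n,m)$. Inference under other multivariate orders has been considered by Sampson and Whitaker (1989), Davidov and Peddada (2013), and Domingo-Enrich, Schiff and Mroueh (2022).

It is classical that a restricted range can rule out unbiasedness (Hoeffding, 1984). Bickel and Ritov (2003) showed that a different requirement, optimal density estimation, can rule out root-$n$ accuracy for all bounded linear functionals. We know of no earlier work on the size of the bias forced by (1.1).

The purpose of this paper is to determine that size. For bounded densities on a ball, it is
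$$r_d(N)=\begin{cases}N^{-1/2},&d=1,2,\\ N^{-1/2}(\log N)^{3/4},&d=3,\\ N^{-2/(d+1)},&d\ge4.\end{cases} \tag{1.2}$$
Thus the worst-case order of the bias obtained by Rojo and Batún-Cutz cannot be improved. It can be matched in the plane, and in no higher dimension.

The powers of $N$ in (1.2) are familiar from the *uniform* deviation of the empirical distribution over convex sets (Schmidt, 1975; Stute, 1977; Dudley, 1982). Those results do not give our lower bounds, because here the set is fixed before the data are drawn. At a fixed set, the empirical distribution is unbiased and root-$n$ accurate in every dimension. The loss comes entirely from requiring the estimators to satisfy an order that is known to be true.

Several devices are borrowed. Disjoint caps were used by Schmidt (1975), and the averaging over them is that of Assouad's lemma. Multiscale perturbations of a convex boundary appear in Dudley (1982). The exponent $3/4$, and the random walk scaling behind it, go back to the matching theorem of Leighton and Shor (1989); see Talagrand (2014). The main new task is to show that an estimator cannot remove the violations of the order while keeping its expectations nearly correct.

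Section 2 defines the bias criteria and an ordered pair of estimators. Section 3 states and proves the main theorem. Section 4 gives an example without a density bound, and Section 5 concludes.

## 2. Ordered Estimators and Their Finite Sample Properties

Let $K$ be the closed unit ball and $U$ the uniform distribution on $K$. Let $\mathcal P$ be the set of pairs of symmetric distributions with $F\le2U$, $G\le2U$ and $F\ge_pG$. We observe independent samples of sizes $n$ and $m$ from $F$ and $G$.

An *ordered pair* of estimators consists of probability measures $\widehat F,\widehat G$ on $\mathbb R^d$, depending measurably on the data, such that $\widehat F\ge_p\widehat G$ for all samples in $K$. They may be randomized and need not be symmetric. The letters $c,C$ denote positive constants that depend only on $d$.

### 2.1. Bias Functions

Let $\mathcal B$ be the class of Borel sets. For $\mathcal C=\mathcal A$ or $\mathcal B$, define
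$$\mathrm{Bias}_{n,m}(\mathcal C)=\inf\ \sup_{(F,G)\in\mathcal P}\ \sup_{B\in\mathcal C}\Big\{|E\widehat F(B)-F(B)|+|E\widehat G(B)-G(B)|\Big\}, \tag{2.1}$$
where the infimum is over ordered pairs. Define $\mathrm{RMSE}_{n,m}(\mathcal C)$ in the same way, with each absolute bias replaced by the root mean squared error. Clearly $\mathrm{Bias}_{n,m}\le\mathrm{RMSE}_{n,m}$. For $d=1$ and symmetric estimators, the bias at $[-x,x]$ is twice the bias function studied by Rojo and Batún-Cutz.

### 2.2. Definition of an Ordered Pair

Let $\widetilde F_n$ and $\widetilde G_m$ be the symmetrized empirical measures, and put
$$\Delta=\sup_{A\in\mathcal A}\{\widetilde G_m(A)-\widetilde F_n(A)\}\ge0 .$$
With $V=N(0,4I)$, define
$$\widehat F=\frac{\widetilde F_n+2\Delta\delta_0}{1+2\Delta},\qquad \widehat G=\frac{\widetilde G_m+2\Delta V}{1+2\Delta}. \tag{2.2}$$

**Proposition 1.** *The estimators (2.2) are symmetric and ordered. At every Borel set, their root mean squared errors are at most $N^{-1/2}+2(E\Delta^2)^{1/2}$.*

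*Proof.* If $A\in\mathcal A$ contains $K$, then $\widehat F(A)=1$. Otherwise $A$ lies in a slab $\{|\langle x,e\rangle|\le1\}$ with $|e|=1$, so $V(A)\le1/2$. Since $0\in A$,
$$(1+2\Delta)\{\widehat F(A)-\widehat G(A)\}\ge-\Delta+2\Delta-\Delta=0.$$
The symmetrized empirical measures are unbiased with variance at most $1/N$, and (2.2) changes each probability by at most $2\Delta$. ∎

### 2.3. Reduction to One Sample

Call a symmetric signed measure $\mu$ of total mass zero *inward* if $\mu(A)\ge0$ for all $A\in\mathcal A$. Moving mass symmetrically along rays toward the origin produces an inward measure.

Fix a symmetric distribution $P\le\frac32U$, and let $\mu$ be inward with $|\mu|\le P/3$. If $N=n$, take $(F,G)=(P+\mu,P)$ and set $\epsilon=1$. Otherwise take $(F,G)=(P,P-\mu)$ and set $\epsilon=-1$. In both cases $(F,G)\in\mathcal P$, and the sample of size $N$ has law $P+\epsilon\mu$.

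Consider any ordered pair, and let $\beta$ be the value of the double supremum in (2.1) for it. Average $\widehat F-\widehat G$ over the other sample and any randomization. This gives a signed measure $D$, depending only on the sample of size $N$, such that
$$D(A)\ge0\ \ (A\in\mathcal A),\qquad |D(B)|\le1\ \ (B\in\mathcal B),\qquad |E_\mu D(B)-\mu(B)|\le\beta\ \ (B\in\mathcal C). \tag{2.3}$$
The lower bounds use only (2.3). They therefore hold even if the distribution of the larger sample is known.

## 3. Asymptotics

**Theorem 3.1.** *Fix $d\ge1$, and let $N=\min(n,m)$ be sufficiently large. Then, in the model $\mathcal P$,*

*(i)* $\ c\,r_d(N)\le\mathrm{Bias}_{n,m}(\mathcal B)\le\mathrm{RMSE}_{n,m}(\mathcal B)\le C\,r_d(N)$;

*(ii) if $d\neq3$, the same inequalities hold with $\mathcal A$ in place of $\mathcal B$;*

*(iii) if $d=3$, then* $\ \mathrm{Bias}_{n,m}(\mathcal A)\ge cN^{-1/2}(\log N)^{1/4}(\log\log N)^{-3/4}$.

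Section 3.1 proves the upper bounds, and Section 3.2 the lower bounds for $d\ne3$. Sections 3.3–3.5 prove the lower bounds for $d=3$.

### 3.1. The Upper Bound

Since $F\ge_pG$, we have $\Delta\le\sup_{\mathcal A}|\widetilde F_n-F|+\sup_{\mathcal A}|\widetilde G_m-G|$. By Proposition 1, the following auxiliary bound suffices. For $d\ne3$ it is a standard consequence of chaining. We include the proof because the power of the logarithm matters for $d=3$. That case follows the pattern of Talagrand's ellipsoid theorem and of the interpolation method of van Handel (2018).

**Lemma 1.** *If $P\le2U$ has empirical measure $P_n$, $n\ge2$, then $E\sup_{\mathcal A}|P_n-P|^2\le Cr_d(n)^2$.*

*Proof.* For $d=1$, use the Dvoretzky–Kiefer–Wolfowitz inequality. Let $d\ge2$, and replace each $A$ by $A\cap K$. For $0<\delta\le1$, the convex subsets of $K$ are covered by $\exp(C\delta^{-(d-1)/2})$ brackets $A^-\subset A\subset A^+$ with $U(A^+\setminus A^-)\le\delta$ (Bronshtein, 1976; Dudley, 1999, Section 8.4).

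Choose $k_*$ with $4^{k_*}\asymp n^{(d-1)/(d+1)}$. For $1\le k<k_*$, let $\mathcal N_k$ be a family of at most $\exp(C4^k)$ sets, and let $\delta_k(A)=\min_{B\in\mathcal N_k}U(A\triangle B)$. Put $\delta_0=1$ and $\delta_{k_*}=4^{-2k_*/(d-1)}$. Join the empty set to either end of the $\delta_{k_*}$-bracket of $A$ through its best approximations in the families $\mathcal N_k$. Apply Bernstein's inequality to the links at level $k$, with a union bound over their $\exp(C4^k)$ possibilities. For $x\ge1$, with probability at least $1-Ce^{-x}$, every $A$ satisfies
$$|P_n(A)-P(A)|\le Cx\Big\{n^{-1/2}\sum_{k\le k_*}2^k\delta_k(A)^{1/2}+n^{-2/(d+1)}\Big\}. \tag{3.1}$$
The brackets allow $\delta_k\le4^{-2k/(d-1)}$, which proves the lemma for $d\ne3$. For $d=3$, by Hölder's inequality it is enough to construct families with
$$\sup_A\sum_k\{4^k\delta_k(A)\}^2\le C. \tag{3.2}$$

We use three facts about function spaces on $\mathbb R^2$, with $p=3/4$.

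(a) The operator $(1-\nabla\!\cdot\!\nabla)^{-1}$ maps the local Hardy space $h^p=F^0_{p,2}$ boundedly into $F^2_{p,2}\subset B^2_{p,2}$ (Triebel, 1983, Sections 2.5.8, 2.3.8 and 2.3.2).

(b) $B^2_{p,2}=(B^1_{p,2},B^3_{p,2})_{1/2,2}$ (Triebel, 1983, Section 2.4.2).

(c) For $s>2/3$, the unit ball of $B^s_{p,2}$, restricted to the unit disc, is covered by $2^j$ balls of $L^1$-radius $C_sj^{-s/2}$ (Edmunds and Triebel, 1996, Section 3.3).

Group the supporting half-spaces of $A$ by the position and sign of the largest coordinate, in absolute value, of their normals. This writes $A$ as an intersection of six sets. In suitable coordinates, each is the epigraph of a convex function $f$ on $\mathbb R^2$ with $|f(0)|\le2$ and Lipschitz constant at most $2$.

Let $\chi$ be a fixed smooth cutoff equal to one on the unit disc. The Laplacian of $f$ is a positive measure with locally bounded mass. Hence $\nu=(1-\nabla\!\cdot\!\nabla)(\chi f)$ has bounded total variation and is supported in a fixed ball. For a compactly supported mollifier $\varphi$, the function $\sup_{0<t<1}|\varphi_t*\nu|$ has bounded support and is bounded in weak $L^1$, hence in $L^p$. Thus $\nu$ is bounded in $h^p$.

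By (a) and (b), for each $k$ we can write $\chi f=f_0+f_1$ with
$$\|f_0\|_{B^1_{p,2}}\le2^{-k}c_k,\qquad\|f_1\|_{B^3_{p,2}}\le2^kc_k,\qquad\sum_kc_k^2\le C.$$
We may take $c_k$ to be a power of two between $2^{-k}$ and $C$. By (c) with $j=4^k$, the function $f$ is within $C4^{-k}c_k$, in $L^1$ of the disc, of one of $\exp(C4^k)$ fixed functions. Intersecting six of their epigraphs with $K$ gives (3.2). ∎

### 3.2. Lower Bounds outside Dimension Three

Take $P=U$ and $\mathcal C=\mathcal A$. The idea is that the expectation of a nonnegative statistic is nearly log-convex in a local parameter. It therefore cannot follow a linear function that starts at zero.

*The bound $cN^{-1/2}$.* Let $A$ be the centered ball with $U(A)=1/2$, and let $\mu_\theta=(\tanh\theta)(2\cdot1_A-1)U$, which is inward for $\theta\ge0$. The likelihood ratios satisfy $\Lambda_\theta^2=(1+\tanh^2\theta)^N\Lambda_{2\theta}$. For $\theta=N^{-1/2}$, the Cauchy–Schwarz inequality gives
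$$\{E_\theta D(A)\}^2\le e\,E_0D(A)\,E_{2\theta}D(A).$$
Therefore $\frac12\tanh\theta-\beta\le\{e\beta(\theta+\beta)\}^{1/2}$, and so $\beta\ge cN^{-1/2}$.

*The bound $cN^{-2/(d+1)}$, $d\ge4$.* Put $t=N^{-2/(d+1)}$. Choose $k\asymp t^{-(d-1)/2}$ unit vectors $e_j$ such that the double caps
$$C_j=\{x\in K:|\langle x,e_j\rangle|>1-t\}$$
span double cones meeting only at the origin. Their common mass $p=U(C_j)$ satisfies $p\asymp1/N$ and $kp\asymp t$. Let
$$g_j(x)=4\int_{1/4}^{1/2}s^{-d}1_{C_j}(x/s)\,ds\le Ct .$$
The measure $g_jU$ is obtained by moving the mass of $C_j$ radially into $K/2$. Hence $\mu_\theta=\sum_j\theta_j(g_j-1_{C_j})U$ is inward for $\theta_j\ge0$. Let each $\theta_j$ take the three values $\theta^{(i)}$ defined by
$$1-\epsilon\theta^{(i)}=(1-\epsilon/10)^i,\qquad i=0,1,2.$$
Thus $\theta^{(0)}=0$, $\theta^{(1)}=0.1$ and $0<\theta^{(2)}\le0.21$.

For every index set $J$, the set $K\setminus\bigcup_{j\in J}C_j$ belongs to $\mathcal A$. By (2.3),
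$$\sum_jD(C_j)^+\le D(K),\qquad E_\theta D(K)\le\beta,\qquad\sum_j|E_\theta D(C_j)+\theta_jp|\le4\beta .$$
So the negative parts $H_j=D(C_j)^-\in[0,1]$ satisfy $\sum_j|E_\theta H_j-\theta_jp|\le5\beta$. Average this over all $3^k$ values of $\theta$. We find an index $j$, and values of the other coordinates, for which
$$|E_iH_j-\theta^{(i)}p|\le\delta:=15\beta/k,\qquad i=0,1,2, \tag{3.3}$$
where $E_i$ refers to $\theta_j=\theta^{(i)}$.

Let $Z_1,\dots,Z_N$ be the sample, and let $N_j$ be the number of its points in $C_j$. The likelihood ratio of $E_i$ to $E_0$ is
$$\Lambda_i=(1-\epsilon/10)^{iN_j}\prod_l\{1+\epsilon\theta^{(i)}g_j(Z_l)\}.$$
Thus $\Lambda_1^2\le e^S\Lambda_2$, where $S=\sum_lg_j(Z_l)$. The summands of $S$ lie in $[0,Ct]$, and $E_1S\le C$. By Bernstein's inequality, $S\le E_1S+1$ except with probability $e^{-c/t}$. The Cauchy–Schwarz inequality now gives
$$E_1H_j\le C(E_0H_j\,E_2H_j)^{1/2}+e^{-c/t}. \tag{3.4}$$
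By (3.3), $p/10-\delta\le C\{\delta(p+\delta)\}^{1/2}+e^{-c/t}$. Hence $\delta\ge cp$, and $\beta\ge ckp\ge cN^{-2/(d+1)}$.

### 3.3. A Tree of Convex Sets in Dimension Three

For $d=3$, caps give only $N^{-1/2}$, so many scales must be used together.

*Coordinates.* For $x\in K$ with $x_3\ne0$, put
$$u=(x_1/x_3,\ x_2/x_3),\qquad s=(1-|x|)/|x_3| .$$
Then $x=\pm(u,1)/(s+\sqrt{1+|u|^2})$. Moving toward the origin means increasing $s$ with $u$ fixed. We identify subsets of the cube $[0,1]^3$ in these coordinates with symmetric subsets of $K$, and write $|\cdot|$ for volume in the cube.

The cube has $U$-mass at most $1/4$, and $U$ has a density on it bounded below by some $c_0>0$. Let $P$ equal $c_0\,du\,ds$ on the cube and a multiple of $U$ elsewhere. Then $P\le\frac43U$.

Suppose that $g\ge0$ is $C^2$, is constant outside $[0,1]^2$, and has Hessian satisfying $\|\nabla^2g\|\le1/6$. Then
$$A(g)=\{x:|x|+|x_3|g(u)\le1\}\in\mathcal A. \tag{3.5}$$
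Indeed, the Hessian of $\sqrt{1+|u|^2}$ is at least $3^{-3/2}I>I/6$ on $[0,1]^2$. So where $x_3\ne0$, the function in (3.5) is the perspective of a convex function. Near any other nonzero point it is $|x|$ plus a nonnegative multiple of $|x_3|$. It is continuous and locally convex off the origin, hence convex. In the cube, $A(g)=\{s\ge g(u)\}$.

*Poisson sampling.* Replace the sample by a Poisson process $\Pi$ of intensity $2N(P+\epsilon\mu)$. Compute $D$ from $N$ of its points chosen at random, average over that choice, and put $D=0$ if there are fewer than $N$ points. Then (2.3) holds with $\beta+e^{-cN}$ in place of $\beta$. We absorb this negligible term into $\beta$, and write $\lambda=2c_0N$.

*The tree.* Fix a $C^3$ function $b:\mathbb R^2\to[0,1]$ that vanishes outside $[0,1]^2$, equals one on $[1/4,3/4]^2$, and satisfies $b(u)\ge c\operatorname{dist}(u,\partial[0,1]^2)^8$ on $[0,1]^2$. For a square $Q$, let $b_Q$ be its copy rescaled to $Q$, and let $Q^\circ$ be the concentric square of half the side.

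Take positive integers $1/h$, $q\ge4$ and $L$, and a height $s_0\in[h^2/2,1-h^2/2]$. For $1\le\ell\le L$, put
$$h_\ell=hq^{1-\ell},\qquad a_\ell=\eta h_\ell^2,\qquad\eta=\kappa L^{-1/2},$$
where $\kappa$ is a small absolute constant. The squares of level $\ell$ form the grid of side $h_\ell$ in $[0,1]^2$. A family of *retained* squares, closed under taking ancestors, will be specified in each application.

A *node* of level $\ell$ is $v=(Q,\omega_1,\dots,\omega_{\ell-1})$. Here $Q$ has level $\ell$, and the $\omega_k=\pm1$ are signs attached to its ancestors $Q_k$. The ancestors $v_1,\dots,v_{\ell-1}$ of $v_\ell=v$ are obtained by truncation. Set
$$g_v=s_0+\sum_{k<\ell}\omega_ka_kb_{Q_k}.$$
Call $v$ *active* if $Q$ is retained, the ancestors of $v$ are active, and $\sup_Q\|\nabla^2g_v\|\le1/12$.

An array $\omega=(\omega_Q)$ of signs, one for every square, *selects* one node over each square. Let $g_\omega$ be $s_0$ plus the sum of $\omega_Qa_\ell b_Q$ over the selected active nodes. Let $R(v,\pm1)$ be the region over $Q$ between $g_v$ and $g_v\pm a_\ell b_Q$, closed below and open above. With $A_0=A(s_0)$,
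$$D(A(g_\omega))=D(A_0)-\sum_{v\text{ selected, active}}\omega_Q\,D(R(v,\omega_Q)). \tag{3.6}$$

**Lemma 2.** *If $\kappa$ is small enough, then $A(g_\omega)\in\mathcal A$ for every $\omega$, and at least half of the nodes over each retained square are active.*

*Proof.* By the definition of activity, $\|\nabla^2g_\omega\|\le1/12+C\eta\le1/6$. Also $|g_\omega-s_0|\le\frac43\eta h^2$, so $g_\omega\ge0$ and (3.5) applies.

Fix a retained $Q$ and a point $u\in Q$, and choose the signs of the ancestors independently and uniformly. The matrices $\nabla^2g_{v_j}(u)$ are partial sums of independent centered matrices of norm at most $C\eta$. By Kolmogorov's inequality, they all have norm at most $1/24$, except with probability $CL\eta^2=C\kappa^2\le1/2$. The bound on the third derivatives of $b$ shows that $\nabla^2g_{v_j}$ varies over $Q_j$ by at most $C\eta\sum_{k<j}h_j/h_k\le1/24$. ∎

Finally, define the slab
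$$T_v=\{(u,s):u\in Q^\circ,\ |s-g_v(u)|<a_\ell/2\}$$
and the number $y_\ell=(\lambda|T_v|)^{-1/2}$. Then
$$|T_v|=\eta h_\ell^4/4,\qquad y_\ell P(T_v)\asymp h_\ell^2L^{-1/4}N^{-1/2}. \tag{3.7}$$

### 3.4. Dimension Three: Borel Sets

Let $\mathcal C=\mathcal B$. We first find a layer in which the bias is very small. We then show that the bias there stays small when a set is chosen from the data by a suitable rule. That rule produces a convex set on which $D$ has negative expectation unless $\beta$ is large.

Take $q=4$, $1/h=\lceil N^{1/8}\rceil$, $L=\lfloor\alpha\log N\rfloor$ and $J=\lceil(\log_8N)/20\rceil$. The constants in the factors $e^{CL}$ below do not depend on $\alpha$. We choose $\alpha>0$ so small that these factors are at most $N^{1/20}$, and that $\lambda|T_v|\ge N^{1/3}$ for all $v$.

Cut the cube into $h^{-2}$ horizontal layers of height $h^2$. In each layer, build the tree with $s_0$ at its middle. A *cell* is the part of a layer over a square of level one.

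**Step 1: Perturbations.** Put
$$T_v'=Q^\circ\times[s_0+h^2/4+a_\ell,\ s_0+h^2/4+2a_\ell).$$
For small $\kappa$, this set lies in the cell of $v$, above all the slabs $T$ and regions $R$ of that cell. So $(1_{T'_v}-1_{T_v})P$ is inward. Sets $T'$ of different levels are disjoint. Since $\sum_{j>k}a_j\le a_k/3$, the sets $T_v$ and $R(v,\pm1)$ are disjoint from $T_{v_k}$ for every $k<\ell$.

For a node $v$ and $\zeta\in\mathbb C^\ell$, define
$$\mu_\zeta=\sum_{k\le\ell}\zeta_ky_k(1_{T'_{v_k}}-1_{T_{v_k}})P,\qquad\Lambda_\zeta=\prod_{k\le\ell}\Lambda_{v_k}(\zeta_k),$$
where
$$\Lambda_v(z)=(1+\epsilon zy_\ell)^{\Pi(T_v')}(1-\epsilon zy_\ell)^{\Pi(T_v)}.$$
For $\zeta\in[0,3]^\ell$, the measure $\mu_\zeta$ is inward, $|\mu_\zeta|\le P/3$, and $\Lambda_\zeta$ is its likelihood ratio. When the cell is unperturbed, the Poisson generating function gives, for all complex $\zeta$,
$$E|\Lambda_\zeta|^2=\exp\Big(2\sum_k|\zeta_k|^2\Big). \tag{3.8}$$

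For $\sigma\in\{-1,0,1\}^\ell$, let $\zeta_k^\sigma(z)=1+z^2+\sigma_kz$. This curve lies in $[0,3]^\ell$ for $z\in[0,1]$, and $\zeta^\sigma(\mathrm i)=\mathrm i\sigma$. For each cell, let $\Phi$ be the list of the measures $\mu_{\zeta^\sigma(j/J)}$, over all nodes of the cell, all $\sigma$, and $0\le j\le J$. Its length satisfies $|\Phi|\le(J+1)e^{CL}$.

**Step 2: Choice of a layer.** Independently, leave each cell unperturbed with probability $1/2$, and otherwise give it a uniformly chosen member of its list. Let $\mu$ be the sum of these perturbations. Write $E_\nu^\Gamma$ for expectation when the cell $\Gamma$ has perturbation $\nu$ and the other cells are random. Put
$$e_\Gamma=\max_{\nu\in\Phi}\ \sup_{B\subset\Gamma}|E^\Gamma_\nu D(B)-\nu(B)| .$$
For each $\mu$, the signed measure $E_\mu D-\mu$ has total variation at most $2\beta$. Averaging over $\mu$ and using Jensen's inequality gives $\sum_\Gamma e_\Gamma\le4|\Phi|\beta$. We may therefore fix a layer such that
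$$\sum_{\Gamma\text{ in the layer}}e_\Gamma\le4|\Phi|h^2\beta. \tag{3.9}$$

**Step 3: Extrapolation.** Fix a node of $\Gamma$, a vector $\sigma$, and a Borel set $B\subset\Gamma$. The function
$$f(z)=E_0^\Gamma\{\Lambda_{\zeta^\sigma(z)}D(B)\}-\mu_{\zeta^\sigma(z)}(B)$$
is entire, and $|f(j/J)|\le e_\Gamma$ for $0\le j\le J$. By (3.8), $|f|\le e^{CL}$ on the disc of radius $\rho=8^{41}$. So on the unit disc, $f$ is within $e^{CL}\rho^{-J}$ of its Taylor polynomial of degree $J$.

The absolute values at $\mathrm i$ of the Lagrange basis polynomials for the points $j/J$ have sum at most
$$\sum_{j=0}^J\frac{2^{J/2}J^J}{j!\,(J-j)!}\le(2\sqrt2\,e)^J\le8^J .$$
Interpolating the Taylor polynomial, and using $(8/\rho)^J\le N^{-2}$, we obtain
$$|E_0^\Gamma\{\Lambda_{\mathrm i\sigma}D(B)\}-\mu_{\mathrm i\sigma}(B)|\le8^Je_\Gamma+e^{CL}N^{-2}. \tag{3.10}$$

**Step 4: A random convex set.** Let $w_v=\frac18\operatorname{Im}\Lambda_v(-\mathrm i)$. If $\Pi(T_v\cup T_v')\le4\lambda|T_v|$, then $|w_v|\le e^2/8<1$. In an unperturbed cell, this holds for all nodes except with probability $e^{CL}\exp(-cN^{1/3})$.

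In the chosen layer, retain exactly the squares of the unperturbed cells. Draw their signs from coarse to fine. At a selected node $v$, take $\omega_Q=\pm1$ with probabilities $(1\pm w_v)/2$, after truncating $w_v$ to $[-1,1]$. Apart from the truncation, the conditional probability that $v$ is selected and receives the sign $\omega_\ell$ is
$$W=\prod_{k\le\ell}\frac{1+\omega_kw_{v_k}}2=\prod_{k\le\ell}\Big\{\frac12+\frac{\omega_k}{32\mathrm i}\big(\Lambda_{v_k}(-\mathrm i)-\Lambda_{v_k}(\mathrm i)\big)\Big\}.$$
By (3.8) and the Cauchy–Schwarz inequality, the truncation changes $W$ by at most $N^{-2}$ in $L^1$.

Expanding the product gives $W=\sum_\sigma c_\sigma\Lambda_{\mathrm i\sigma}$, with
$$\sum_\sigma|c_\sigma|\le1,\qquad\sum_\sigma c_\sigma\,\mathrm i\sigma_\ell=-2^{-\ell}\omega_\ell/8 .$$
The region $R(v,\omega_\ell)$ contains half of $T_v$ and meets no other set on which $\mu_{\mathrm i\sigma}$ is supported. Thus $\mu_{\mathrm i\sigma}(R(v,\omega_\ell))=-\mathrm i\sigma_\ell y_\ell P(T_v)/2$, and (3.10) yields
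$$\omega_\ell E_0^\Gamma\{W\,D(R(v,\omega_\ell))\}\ge\frac{2^{-\ell}}{16}\,y_\ell P(T_v)-8^Je_\Gamma-e^{CL}N^{-2}. \tag{3.11}$$

Now take expectations in (3.6), recalling that each cell is unperturbed with probability $1/2$. By Lemma 2 and (3.7), the main terms in (3.11) add up to at least $cL^{-1/4}N^{-1/2}$ at each of the $L$ levels. Each cell has at most $e^{CL}$ nodes, so by (3.9) the errors add up to at most
$$e^{CL}\{8^J(J+1)h^2\beta+h^{-2}N^{-2}\}\le\beta+N^{-1}.$$
Cells in other layers contribute nothing to $\mu(A_0)$. By (3.7), each cell of the chosen layer contributes at most $Ch^2N^{-1/2}$. Hence $ED(A_0)\le\beta+CN^{-1/2}$. Since $A(g_\omega)\in\mathcal A$,
$$0\le ED(A(g_\omega))\le2\beta+CN^{-1/2}-cL^{3/4}N^{-1/2}.$$
This proves $\beta\ge c\,r_3(N)$, and completes the proof of (i) and (ii).

### 3.5. Dimension Three: Convex Sets

Let $\mathcal C=\mathcal A$. Step 2 is no longer available, so we return to log-convexity. Take
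$$h=1,\qquad s_0=\tfrac12,\qquad L=\Big\lfloor\frac{\log N}{100\log\log N}\Big\rfloor,\qquad q=L^5.$$
For large $N$ there are at most $N$ nodes, and $\lambda|T_v|\ge N^{1/2}$ for each.

Retain the unit square. Retain a square of level $\ell+1$ if its parent is retained and its distance from the boundary of the parent is at least $h_\ell/L$. At each level, the retained squares have total area at least $(1-4/L)^{2L}\ge c$.

**Step 1: Perturbations.** For an active node $v$ and $k=-1,0,1$, let $T_v^k$ be $T_v$ shifted vertically by $2ka_\ell$. We claim that all these slabs are disjoint.

Fix $u$, and consider the nodes whose squares are retained and contain $u$. The interval $I_v=\{s:|s-g_v(u)|\le3a_\ell\}$ contains the fibers over $u$ of the three slabs of $v$. If the next square containing $u$ is retained, then
$$a_\ell b_Q(u)\ge cL^{-8}a_\ell>3a_{\ell+1}.$$
So the intervals of the two children of $v$ are disjoint, and both lie in $I_v$. If $u\in Q^\circ$, they lie in the two gaps between the slabs of $v$. If $u\notin Q^\circ$, those slabs have empty fibers. This proves the claim.

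Give the active nodes independent uniform signs $\theta_v$, and put $\theta_v=0$ at the other nodes. Let $\tau=\alpha(\log N)^{-1/2}$, with $\alpha$ a small constant, and set
$$\mu_\theta=\tau\sum_{v\text{ active}}y_\ell\psi_vP,\qquad\psi_v=\begin{cases}1_{T_v^1}-1_{T_v^0},&\theta_v=1,\\1_{T_v^0}-1_{T_v^{-1}},&\theta_v=-1.\end{cases}$$
This measure is inward, and $|\mu_\theta|\le P/3$.

If an active node is not selected by $\omega$, then $g_\omega(u)\notin I_v$ throughout its square, so it contributes nothing to $\mu_\theta(A(g_\omega))$. If it is selected, then $g_\omega$ passes through its upper or lower gap according as $\omega_Q=1$ or $-1$. Therefore
$$\mu_\theta(A(g_\omega))=\tau\sum_{v\text{ selected, active}}y_\ell P(T_v)\,1\{\omega_Q=\theta_v\}. \tag{3.12}$$

**Step 2: Three random sets.** For $z\in\{-1,0,1\}$, draw $\omega$ from coarse to fine, taking $\omega_Q=\pm1$ with probabilities $(1\pm z\theta_v)/2$ at each selected node $v$. Let $f(z)=ED(A(g_\omega))$, where the expectation is over $\theta$, $\omega$ and $\Pi$.

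Given $\theta$, the set $A(g_\omega)$ is independent of $\Pi$, so the bias bound in (2.3) applies to it. An active node is selected and has $\omega_Q=\theta_v$ with probability $2^{-\ell}(1+z)$. By (3.12), (3.7) and Lemma 2,
$$|f(z)-(1+z)\gamma|\le\beta,\qquad\gamma:=\tau\sum_{v\text{ active}}2^{-\ell}y_\ell P(T_v)\ge c\,\tau L^{3/4}N^{-1/2}. \tag{3.13}$$

**Step 3: A nonnegative decomposition.** By (3.6), the function $\omega\mapsto D(A(g_\omega))$ is a sum of terms, each depending on the signs along one chain of nested squares. It is also nonnegative. We claim that it can be written as
$$\sum_{S}d_S(\omega_{Q_1},\dots,\omega_{Q_L}),\qquad d_S\ge0,$$
where $S=Q_L$ runs over the squares of level $L$.

Fix the sign of the root. The function then splits into terms depending on disjoint subtrees, and its minimum is the sum of their minima. Adding constants with sum zero makes every term nonnegative, and induction on the depth proves the claim. Only finite minima are involved, so the $d_S$ are measurable functions of $\Pi$.

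Since the slabs are disjoint, the $\theta_v$ are independent given $\Pi$. With $t_v=E(\theta_v\mid\Pi)$, it follows that $f(z)=EH_z$, where
$$H_z=\sum_S\sum_{\omega_1,\dots,\omega_L}d_S(\omega_1,\dots,\omega_L)\prod_{\ell\le L}\frac{1+z\omega_\ell t_{v_\ell}}2\in[0,1].$$
Let $\mathcal E$ be the event that $\sum_\ell t_{v_\ell}^2\le1/2$ along every chain of nodes. On $\mathcal E$ we have $\prod_\ell(1-t_{v_\ell}^2)\ge1/2$, so the Cauchy–Schwarz inequality gives $H_0^2\le2H_1H_{-1}$. A second application gives
$$f(0)\le\{2f(1)f(-1)\}^{1/2}+\Pr(\mathcal E^c). \tag{3.14}$$

**Step 4: The exceptional event.** For an active $v$, write $M_k=\Pi(T_v^k)$ and $x=\epsilon\tau y_\ell$. The posterior log odds of $\theta_v$ are
$$(M_1-M_0)\log(1+x)+(M_0-M_{-1})\log(1-x).$$
Hence $t_v^2\le C\tau^2\sum_kZ_{v,k}^2$, where $Z_{v,k}=y_\ell(M_k-y_\ell^{-2})$.

Given $\theta$, the counts are independent Poisson variables with means within $\tau/y_\ell$ of $y_\ell^{-2}$. Except with probability $CN\exp(-c\sqrt N)$, none exceeds $3y_\ell^{-2}$. Poisson tail bounds also give
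$$E\big[\exp\big(cZ_{v,k}^21\{M_k\le3y_\ell^{-2}\}\big)\bigm|\theta\big]\le2 .$$
A chain involves at most $3L$ counts, and there are at most $N$ chains. By Markov's inequality and a union bound, with probability at least $1-1/N$ every chain satisfies
$$\sum_\ell t_{v_\ell}^2\le C\tau^2\log N=C\alpha^2.$$
For small $\alpha$, therefore, $\Pr(\mathcal E^c)\le1/N$.

Now (3.13) and (3.14) give $\gamma-\beta\le\{2\beta(2\gamma+\beta)\}^{1/2}+1/N$. Thus
$$\beta\ge c\gamma\ge cN^{-1/2}(\log N)^{1/4}(\log\log N)^{-3/4},$$
which proves (iii) and completes the proof of Theorem 3.1. ∎

## 4. An Example without a Density Bound

The univariate estimators have bias $O(N^{-1/2})$ without any assumption on densities. This already fails in the plane.

**Theorem 4.1.** *Let $d\ge2$. There is $c>0$ such that, for all $n,m\ge1$ and every ordered pair of estimators, there are symmetric distributions $F\ge_pG$ with finite support in $K$, and a set $A\in\mathcal A$, for which*
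$$|E\widehat F(A)-F(A)|+|E\widehat G(A)-G(A)|\ge c.$$

*Proof.* Choose $N$ distinct antipodal pairs $\pm e_j$ on the unit sphere, and disjoint double caps $C_j$ about them. Let
$$P=\frac12\delta_0+\frac1{4N}\sum_{j}(\delta_{e_j}+\delta_{-e_j}),\qquad\mu_\theta=\sum_j\theta_j\big(N^{-1}1_{\{0\}}-1_{C_j}\big)P,$$
with the three values of $\theta_j$ used in Section 3.2. The measure $\mu_\theta$ is inward, since it moves mass to the origin. Form the pairs $(F,G)$ as in Section 2.3, and let $\beta$ be the largest bias over these pairs and over $\mathcal A$. The derivation of (3.3) applies with $k=N$ and $p=1/(2N)$.

If $N_0$ observations equal zero, the likelihood ratio for the $j$th coordinate is
$$\Lambda_i=(1-\epsilon/10)^{iN_j}\Big(1+\frac{\epsilon\theta^{(i)}}{Nw}\Big)^{N_0},\qquad w=1+\frac\epsilon N\sum_{l\ne j}\theta_l\ge\frac23 .$$
Its second factor lies between $1/2$ and $2$. So (3.4) holds without the remainder term, and $\beta\ge ckp=c/2$. ∎

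## 5. Conclusions

For densities on the ball bounded by twice the uniform density, peakedness-ordered estimators can be root-$N$ accurate at each fixed set, uniformly over the model and the set, if and only if $d\le2$. This holds both for Borel sets and for the symmetric convex sets that define the order. The obstruction is bias, so accepting a larger variance does not remove it. Neither does enlarging only one of the samples.

The lower bounds are minimax statements about the pair of estimators. The unfavorable distributions and sets may depend on the sample sizes and on the estimators, and the bias may fall on either member of the pair.

One order remains undetermined. For $d=3$ and symmetric convex sets, the factor multiplying $N^{-1/2}$ lies between $(\log N)^{1/4}(\log\log N)^{-3/4}$ and $(\log N)^{3/4}$, up to constants.
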